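# DIVISION OF OBSERVATIONS AMONG THE CHEAPEST POINTS IN CONSTRAINED D-OPTIMAL DESIGN

Claude

*Autonomous unpublished manuscript*

## PREFACE

A D-optimal design with a tight bound on its mean cost places many observations near the cheapest points of the design region. This paper finds how they are divided when there are several such points. Two limits are treated.

In the first, the budget tends to zero. The model and the cost are fixed and subanalytic, and the model must separate the cheapest points without being estimable from them alone. In the second, the budget is fixed below an explicit threshold, and the degree of a polynomial model in $d$ variables tends to infinity. Here the cost has finitely many asymptotically quasi-homogeneous minima, of flatness less than $d$, at interior or wedge-shaped boundary points.

In both limits the shares are determined by orders of vanishing alone. The second law fails if some minimum has flatness greater than $d$.

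## CONTENTS

- Introduction
- Optimal design with a small budget
- Optimal design for polynomials of high degree
- References

## INTRODUCTION

In many experiments a few standard settings of the controllable variables are cheap, and any departure from them is expensive. A large part of the observations must then be made at or near these settings. If several of them are equally cheap, this part has to be divided. We ask what division the D-criterion prescribes.

We use the framework of Gaivoronski and Fedorov (1984), with one cost constraint. Let $X\subset R^d$ be compact. Let the components of $f=(f_1,\dots,f_m)^T$ be continuous and linearly independent on $X$, and let $V$ be their span. The cost $\zeta$ is continuous. After subtracting a constant we may assume that $\min_X\zeta=0$, so the cheapest points form the set $Z=\{\zeta=0\}$. A design $\xi$ is a probability measure on $X$, with information matrix $M(\xi)=\int ff^T d\xi$. For a budget $c>0$ the problem is

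$$F(c)=\max\Big\{\ln|M(\xi)|:\ \int\zeta\,d\xi\le c\Big\}.\tag{1}$$

Let $\xi^*$ be optimal, and let $K(x)=f^T(x)M^{-1}(\xi^*)f(x)$. By the constrained equivalence theorem (Gaivoronski and Fedorov 1984, Theorems 2–4; Cook and Fedorov 1995), there is a multiplier $u\ge0$ such that

$$K(x)\le v+u\zeta(x)\ \text{ on }X,\qquad v=m-uc,\tag{2}$$

with equality $\xi^*$-almost everywhere. Evaluating (2) on $Z$ gives $0\le v\le m$ and $u\le m/c$. The function $F$ is concave, and $u$ is a supergradient of $F$ at $c$. All statements below hold for every choice of $\xi^*$ and $u$.

When $u$ and $v$ are positive we write

$$\varepsilon=v/u,\qquad h=\varepsilon+\zeta,\qquad \sigma=u\xi^*,\qquad \beta=h\sigma .$$

Then $\varepsilon\sigma=v\xi^*$, the measure $\beta=K\xi^*$ has mass $m$, and

$$f^TM^{-1}(\sigma)f\le h\ \text{ on }X,\quad\text{with equality }\sigma\text{-a.e.}\tag{3}$$

Our question is suggested by Example 2 of Gaivoronski and Fedorov, a straight line on $[-1,1]$ with cost $x^2$. One optimal design there leaves the weight $1-c$ at the origin, while another is supported at $\pm\sqrt c$. So the positions of the observations near a cheapest point need not be determined. We shall see that their total weight obeys a simple law.

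Suppose that the model is polynomial and that, in coordinates $y$ centred at a cheapest point $a_j$, the cost behaves like $\sum_i|y_i|^{s_i}$. Put

$$\kappa_j=\sum_{\alpha}(1-2t_\alpha)_+,\qquad t_\alpha=\sum_{i=1}^d\frac{\alpha_i}{s_i},\tag{4}$$

where $\alpha$ runs over all multi-indices of nonnegative integers. Under the conditions of Theorems 1 and 3, the limiting share of $a_j$ is proportional to $\kappa_j$. In particular, nondegenerate minima receive equal shares, whatever their positions and Hessians.

The closest earlier work on small budgets is by Pronzato (2010). He showed that, for suitable costs, a growing penalty forces the support points towards the points of least cost. Theorem 1 determines the limiting weights, and also $F(c)$ up to a constant and $o(1)$.

For high degree, unconstrained designs tend to the arcsine law on an interval (see Kiefer and Studden 1976) and to the equilibrium measure on a general region (Bloom, Bos, Levenberg, and Waldron 2010; Berman, Boucksom, and Witt Nyström 2011). That theory quickly gives the total weight that collects on $Z$ (Theorem 2), but not its division. The division is found in Theorem 3, our main result. We know of no earlier result on it in either limit.

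Three ideas are borrowed. The first proof uses the classical duality between D-optimal designs and extremal ellipsoids (see Silvey 1980). Lemma 2 compares a trace with a dimension, in the manner of Landau (1967). The dilation in Lemma 3 is a form of the virial argument of mathematical physics. The results also resemble condensation in the ideal Bose gas (van den Berg, Lewis, and Pulé 1986), although we use nothing from that theory.

## OPTIMAL DESIGN WITH A SMALL BUDGET

In this section the model is fixed and $c\to0$. We assume:

(a) The set $X$ and the functions $f_i$ and $\zeta$ are subanalytic, and $Z$ is the disjoint union of nonempty compact subanalytic sets $Z_1,\dots,Z_k$.

Continuous semialgebraic functions qualify, as do functions analytic near $X$. Fix a partition of $X$ into subanalytic sets $U_j$ such that $U_j$ is a neighbourhood of $Z_j$ in $X$.

We need two standard facts (van den Dries and Miller 1996). A globally subanalytic function of $r>0$ either vanishes for all small $r$ or is asymptotic to $Cr^t$, with $C\neq0$ and $t$ rational. A globally subanalytic family of nonempty sets has a globally subanalytic selection. Suprema, algebraic operations and rational powers preserve this class.

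For $p\in V$ and small $r$, put
$$\omega_j(p,r)=\max\{|p(x)|:\ x\in U_j,\ \zeta(x)\le r\}.$$
The first fact shows that there is a largest $t\in[0,\frac12]$ for which $|p|\le C\zeta^t$ on $U_j$ with some $C$. Call it $t_j(p)$. It is rational, and if it is less than $\frac12$, then $\omega_j(p,r)\sim Cr^{t_j(p)}$ with $C>0$.

Let $t(p)=\min_j t_j(p)$. The sets $\{p:t(p)\ge t\}$ are nested subspaces. We may therefore choose the basis $f$ to be *adapted*, which means that each of these subspaces is spanned by some of the $f_i$. Put

$$t_i=t(f_i),\qquad \kappa=\sum_{i=1}^m(1-2t_i).$$

We have $\kappa>0$ if the model contains the constants. We have $\kappa<m$ exactly when the model cannot be estimated from observations on $Z$. The model *separates* the sets $Z_j$ if the following holds.

(b) There is an adapted basis in which, for each $i$ with $t_i<\frac12$, the equality $t_j(f_i)=t_i$ holds for exactly one index $j=j(i)$.

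In this case we put $\kappa_j=\sum_{i:\,j(i)=j}(1-2t_i)$, so that $\kappa=\sum_j\kappa_j$.

**THEOREM 1.** *Let condition (a) hold, let $0<\kappa<m$, and let $c\to0$.*

*I. We have $v\to\kappa$ and $F(c)=(m-\kappa)\ln c+\mathrm{const}+o(1)$.*

*II. If (b) also holds, then $\xi^*(U_j)\to\kappa_j/\kappa$ for every $j$.*

*Proof.* Condition (b) is automatic when $Z$ is treated as a single piece. We may therefore assume it in proving both parts.

If $v=0$, then (2) gives $|p|\le C\zeta^{1/2}$ for all $p\in V$, which is contrary to $\kappa>0$. So $v>0$. Every weak limit of $\xi^*$ is supported on $Z$, so $|M(\xi^*)|\to0$. If $u$ stayed bounded along a sequence, then $K$ would be uniformly bounded, and so would $M^{-1}(\xi^*)$. Hence $u\to\infty$ and $\varepsilon\to0$.

For a bounded function $g$ with positive infimum, define

$$J(g)=\max\{\ln|Q|:\ Q>0,\ f^TQf\le g\text{ on }X\}.$$

Any such $Q$ satisfies
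$$\ln|QM(\sigma)|\le \operatorname{tr}QM(\sigma)-m\le\int(g-h)\,d\sigma .$$
By (3), equality holds for $g=h$ and $Q=M^{-1}(\sigma)$. Thus

$$J(h)=-\ln|M(\sigma)|,\qquad J(g)-J(h)\le\int(g-h)\,d\sigma.\tag{5}$$

Fix $\lambda_1,\dots,\lambda_k>0$, and let $g=\lambda_j\varepsilon+\zeta$ on $U_j$. We claim that

$$J(g)=\sum_j\kappa_j\ln(\lambda_j\varepsilon)+J_0+o(1),\tag{6}$$

where $J_0$ does not depend on $\lambda$.

Put $\tilde f_i=(\lambda_{j(i)}\varepsilon)^{1/2-t_i}f_i$ if $t_i<\frac12$, and $\tilde f_i=f_i$ otherwise. Consider the norms
$$\nu_\varepsilon(b)=\sup_X|b^T\tilde f|/\sqrt g,\qquad b\in R^m.$$
They are bounded as $\varepsilon\to0$, because $\varepsilon^{1/2-t}\zeta^t\le\sqrt{\varepsilon+\zeta}$ for $0\le t\le\frac12$.

If $t_i<\frac12$ and $j(i)\ne j$, the same inequality gives $\tilde f_i/\sqrt g=O(\varepsilon^{t_j(f_i)-t_i})=o(1)$ uniformly on $U_j$. After these terms are dropped, the supremum over $U_j$ is a bounded subanalytic function of the single variable $\lambda_j\varepsilon$, so it has a limit. Therefore $\nu_\varepsilon$ converges to a seminorm $\nu_0$ that does not depend on $\lambda$.

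To see that $\nu_0$ is a norm, take all $\lambda_j=1$. Let $b\ne0$, and let $t$ be the least $t_i$ with $b_i\neq0$. If $t=\frac12$, then $b^Tf$ vanishes on $Z$ but not at some $x\notin Z$, and $\nu_0(b)\ge|b^Tf(x)|/\sqrt{\zeta(x)}>0$.

If $t<\frac12$, put $p=\sum_{t_i=t}b_if_i$. Since the basis is adapted, $t_j(p)=t$ for some $j$. Select a subanalytic curve $x(r)\in U_j$ with $\zeta(x(r))\le r$ and $|p(x(r))|=\omega_j(p,r)$. The bounded functions $r^{-t_i}f_i(x(r))$ have limits $\gamma_i$, and $\sum_{t_i=t}b_i\gamma_i\ne0$. Evaluation at $x(\theta\varepsilon)$ gives

$$\nu_0(b)\ge(1+\theta)^{-1/2}\Big|\sum_i b_i\gamma_i\theta^{t_i}\Big|\qquad\text{for all }\theta>0.$$

Distinct powers of $\theta$ are linearly independent, so $\nu_0(b)>0$.

It follows that $\nu_\varepsilon/\nu_0\to1$ uniformly on $R^m\setminus\{0\}$. Writing $f^TQf=\|A^T\tilde f\|_2^2$, we obtain

$$J(g)=\sum_j\kappa_j\ln(\lambda_j\varepsilon)+2\ln\max\{|\det A|:\ \nu_\varepsilon(Ab)\le\|b\|_2\text{ for all }b\}.$$

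The last term converges, which proves (6).

Let $(w_j)$ be a limit point of the bounded vector $(v\xi^*(U_j))$. By (5) and (6),
$$\sum_j\kappa_j\ln\lambda_j\le\sum_j(\lambda_j-1)w_j$$
for all positive $\lambda_j$. Equality holds at $\lambda=(1,\dots,1)$, so differentiation gives $w_j=\kappa_j$. Summing over $j$, we get $v\to\kappa$, and Part II follows.

Finally, $u\sim(m-\kappa)/c$ and $\varepsilon\sim\kappa c/(m-\kappa)$. Since $F(c)=-m\ln u-J(h)$, formula (6) completes Part I. ∎

*Remark.* Let (a) hold, let $X$ have nonempty interior, and let each $Z_j$ be a point $a_j$. Then (b) holds for the full polynomial model of any sufficiently large degree, and $\kappa_j$ depends only on $X$ and $\zeta$ near $a_j$.

Indeed, by the Łojasiewicz inequality there is an $L$ such that $t_j(p)$ depends only on the Taylor polynomial of order $L$ at $a_j$. Choose a basis of these Taylor polynomials adapted to $t_j$. Extend each element by Hermite interpolation, with zero Taylor polynomials at the other points of $Z$. Complete the basis by polynomials whose Taylor polynomials vanish at all points of $Z$.

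Suppose further that $a_j$ is interior and that $\zeta$ lies between two positive multiples of $\sum|y_i|^{s_i}$ near $a_j$. Then $t_j(\sum p_\alpha y^\alpha)$ is the minimum of $\frac12$ and the $t_\alpha$ with $p_\alpha\neq0$. This follows from $|y^\alpha|\le C\zeta^{t_\alpha}$ and from restriction to a generic curve $y_i=\eta_ir^{1/s_i}$. Thus $\kappa_j$ is given by (4).

*Example 1.* Let $X=[-1,1]$, and let $\zeta$ be analytic, with zeros only at interior points $a_j$, of orders $2q_j$. Take polynomial regression with $m>\sum q_j$. Then

$$\kappa_j=\sum_{\alpha=0}^{q_j-1}(1-\alpha/q_j)=\frac{q_j+1}{2}.$$

A quadratic and a quartic minimum therefore divide the observations in the limiting ratio $2:3$. Multiplying the cost by any positive analytic function leaves this ratio unchanged.

## OPTIMAL DESIGN FOR POLYNOMIALS OF HIGH DEGREE

We now keep the budget away from zero and enlarge the model. Subanalyticity is no longer required. We assume:

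(c) The set $X$ has nonempty interior, $Z=\{a_1,\dots,a_k\}$, and $V$ consists of all polynomials of total degree at most $n$, so that $m=\binom{n+d}{d}$.

(d) At each $a_j$ there are affine coordinates $y$ centred at $a_j$, and a possibly empty index set $I$, with two properties. First, $X$ lies in the wedge $\{y_i\ge0,\ i\in I\}$ and coincides with it near $a_j$. Second, $\zeta=(1+o(1))H(y)$ as $y\to0$, where $H$ is continuous on the wedge, positive away from $0$, and satisfies
$$H(\lambda^{1/s_1}y_1,\dots,\lambda^{1/s_d}y_d)=\lambda H(y),\qquad \lambda>0,$$
for some positive $s_1,\dots,s_d$.

The coordinates, $I$, $H$ and the $s_i$ may depend on $j$. We define $\kappa_j$ by (4) and put $\kappa=\sum\kappa_j$. The *flatness* $S_j$ of $a_j$ is the largest of the numbers $s_i$ for $i\notin I$ and $2s_i$ for $i\in I$. A nondegenerate interior minimum has $S_j=2$ and $\kappa_j=1$. So does a vertex of a cube from which the cost rises linearly.

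Let $\mu$ be the pluripotential equilibrium measure of $X$. It is a probability measure without atoms. We use Theorem C of Berman, Boucksom, and Witt Nyström (2011) in the following form:

*If the variance functions $K_n$ of designs $\xi_n$ satisfy $\ln\max_XK_n=o(n)$, then $m^{-1}K_n\xi_n\to\mu$ weakly.*

Their hypothesis is that the logarithm of the ratio of the volumes of the $L^2(\xi_n)$ and uniform unit balls is $o(nm)$. It holds because this logarithm lies between $0$ and $m\ln\max_X K_n$.

Define the critical budget

$$c_*=\Big(\int\frac{d\mu}{\zeta}\Big)^{-1},$$

with $c_*=0$ if the integral diverges. Below, $n\to\infty$, and $\xi^*$ is optimal for a budget $c_n\to c>0$.

**THEOREM 2.** *Let condition (c) hold. If $c\ge c_*$, no weak limit of $\xi^*$ has mass on $Z$. If $c<c_*$, then $v/m\to0$, and every weak limit has the form*
$$c\,\mu/\zeta+(1-c/c_*)\,\pi$$
*for some probability measure $\pi$ on $Z$.*

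*Proof.* By (2), $\max K=O(m)$, so

$$m^{-1}K\xi^*=m^{-1}(v+u\zeta)\,\xi^*\to\mu.\tag{7}$$

Pass to a subsequence on which $\xi^*\to\xi$ and $v/m\to\tau$. Then $(\tau+(1-\tau)\zeta/c)\,\xi=\mu$ and $\int\zeta\,d\xi\le c$.

If $\tau>0$, then $\xi(Z)=0$, and Jensen's inequality gives
$$\int\frac{d\mu}\zeta=\tau\int\frac{d\xi}{\zeta}+\frac{1-\tau}{c}\ge\frac1c .$$
Hence $c\ge c_*$. If $\tau=0$, then $\xi=c\mu/\zeta$ outside $Z$. Hence $c\le c_*$ and $\xi(Z)=1-c/c_*$. ∎

The relation $\zeta\xi=c\mu$ says nothing about $\pi$. The next theorem identifies it.

**THEOREM 3.** *Let conditions (c) and (d) hold, and let $S_j<d$ for all $j$. Then $c_*>0$, and the following statements are true.*

*I. If $0<c<c_*$, then*
$$\xi^*\ \to\ \frac{c\,\mu}{\zeta}+\Big(1-\frac c{c_*}\Big)\sum_{j=1}^k\frac{\kappa_j}{\kappa}\,\delta_{a_j}\quad\text{weakly},\qquad v\to\frac{\kappa}{1-c/c_*}.$$

*II. For fixed $c',c''\in(0,c_*)$, the optimal values (1) in degree $n$ satisfy*
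$$F(c'')-F(c')=(m-\kappa)\ln\frac{c''}{c'}+\kappa\ln\frac{c_*-c''}{c_*-c'}+o(1).$$

The proof rests on three lemmas about a single point $a_j$. They use (c), (d) and $u>0$, but no bound on $S_j$. Note that $v\ge1$, because $V$ contains the constants.

We first remove the wedge. For $i\in I$, replace $y_i$ by $y_i^2$. Replace $X$ by its preimage, and lift all measures symmetrically. The origin becomes an interior point, and the exponents $s_i$ with $i\in I$ are doubled. Thus $S:=\max s_i=S_j$.

The elements of $V$ become polynomials of degree at most $2n$ that are even in each $y_i$, $i\in I$. The space $V$ contains every polynomial of degree at most $n$ with this parity. From now on, $\alpha$ runs only over multi-indices with this parity. The numbers $t_\alpha$ and the sum (4) are then unchanged.

Write $|y|=\max|y_i|$. Fix $\rho\le1$ and $A$ such that $\Gamma=\{|y|\le\rho\}\subset X\subset\{|y|\le A\}$ and

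$$C^{-1}\sum|y_i|^{s_i}\le\zeta(y)\le C\sum|y_i|^{s_i}\quad\text{on }\Gamma.\tag{8}$$

Constants $C$ do not depend on $n$ or $\varepsilon$. Let $\|\cdot\|$ be the norm of $L^2(\sigma)$, and let $e_1,\dots,e_m$ be an orthonormal basis of $V$. Then (3) says that

$$\sum_i e_i^2\le h\ \text{ on }X,\quad\text{with equality }\sigma\text{-a.e.}\tag{9}$$

**LEMMA 1.** *If $p\in V$, $\|p\|\le1$ and $R\ge\varepsilon$, then for all complex $z=(z_1,\dots,z_d)$,*
$$|p(z)|\le C\sqrt R\,e^{Cn|z|}\prod_i\big(1+|z_i|R^{-1/s_i}\big)^{s_i/2}.$$

*Proof.* Consider first a complex polynomial $P$ in one variable, of degree at most $2n$. Suppose that $|P(y)|\le|1-\mathrm iy/\delta|^\gamma$ on $[-\rho,\rho]$, where $\delta,\gamma>0$.

Let $\Phi(w)=w+\sqrt{w^2-1}$, with the branch for which $1\le|\Phi(w)|\le e^{|w|}$. Bernstein's inequality gives
$$|P(z)|\le|\Phi(z/\rho)|^{2n}\,|1-\mathrm i\rho/\delta|^\gamma.$$
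Hence $P(z)\Phi(z/\rho)^{-2n}(1-\mathrm iz/\delta)^{-\gamma}$ is bounded and analytic in the upper half-plane. Its modulus on the real axis is at most $1$: for $|z|\le\rho$ by hypothesis, and for $|z|>\rho$ by the last inequality. The maximum principle, and conjugation for the lower half-plane, give

$$|P(z)|\le e^{2n|z|/\rho}(1+|z|/\delta)^\gamma.\tag{10}$$

Now put $\delta_i=R^{1/s_i}$. By (8) and (9), on $\Gamma$ we have
$$p(y)^2\le CR\Big(1+\sum_i|y_i/\delta_i|^{s_i}\Big)\le CR\prod_i|1-\mathrm iy_i/\delta_i|^{s_i}.$$
It remains to apply (10) in each variable in turn. ∎

**LEMMA 2.** *For $0<r\le\rho$ we have $\beta\{|y|\le r\}\le C(1+nr)^d$.*

*Proof.* Let $V'\subset V$ consist of the polynomials with no terms of degree less than $L$. Its codimension is at most $L^d$.

Take $p\in V'$ with $\|p\|\le1$, and take $|y|\le r$. Apply Lemma 1 with $R=h(y)$. By (8), $|y_i|\le CR^{1/s_i}$, so $|p(wy)|\le Ce^{Cnr}\sqrt{h(y)}$ for complex $w$ with $|w|=2$. Schwarz's lemma gives
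$$|p(y)|\le C2^{-L}e^{Cnr}\sqrt{h(y)}.$$
We can therefore choose $L\le C(1+nr)$ so that $p(y)^2\le h(y)/2$ for all such $p$ and $y$.

Choose the $e_i$ so that some of them span $V'$. These contribute at most $h/2$ to the sum in (9) on $\{|y|\le r\}$. The others, at most $L^d$ in number, contribute at least $h/2$ at $\sigma$-almost every point of this set. Integration against $\sigma$ gives $\beta\{|y|\le r\}\le2L^d$. ∎

We shall also use a peaked polynomial. Let $l$ be the largest odd integer not exceeding $n/(2d^2)$, and put

$$\phi(x)=\frac{\sin(l\arcsin x)}{lx},\qquad N(y)=\prod_i\phi(y_i/A)^d .$$

Here $\phi$ is an even polynomial of degree $l-1$, with $\phi(0)=1$ and $|\phi(x)|\le\min(1,1/(l|x|))$ on $[-1,1]$. Thus $N$ is even in each variable and has degree at most $n/2$. Moreover, $N(y)\to1$ as $n|y|\to0$, and $|N(y)|\le C(1+n|y|)^{-d}$ on $X$. Summing Lemma 2 over dyadic shells gives

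$$\int_\Gamma N^2d\beta\le C.\tag{11}$$

**LEMMA 3.** *Suppose that $\varepsilon/r_n\to0$ and $n^Sr_n\to0$. Let $B=\{y\in\Gamma:\zeta(y)\le r_n\}$. Then $\varepsilon\sigma(B)\to\kappa_j$.*

*Proof.* By (8), $n|y|\to0$ uniformly on $B$. Lemma 2 gives $\varepsilon\sigma(B)\le\beta(B)\le C$.

Write $p=\sum p_\alpha y^\alpha$. If $\varepsilon\le R\le n^{-S}$, all the radii $R^{1/s_i}$ are at most $1/n$. Lemma 1 and Cauchy's estimate on the polydisc with these radii give

$$|p_\alpha|\le CR^{1/2-t_\alpha}\|p\|,\tag{12}$$

with $C$ independent of $\alpha$. Also $|y^\alpha|\le(C\zeta(y))^{t_\alpha}$ on $\Gamma$.

Fix $\lambda\in[\frac12,2]$. Let $Dy=(\lambda^{1/s_1}y_1,\dots,\lambda^{1/s_d}y_d)$, and define

$$Tp(y)=\lambda^{-1/2}p(Dy)-p(y)=\sum_\alpha(\lambda^{t_\alpha-1/2}-1)\,p_\alpha y^\alpha .$$

We shall estimate $E=\int_B\sum_ie_i\,Te_i\,d\sigma$ in two ways.

*An upper bound.* By (d), $\zeta(Dy)=(1+o(1))\lambda\zeta(y)$ uniformly on $B$. Using $ab\le(a^2+b^2)/2$ and (9), we find for $\sigma$-almost every $y\in B$ that

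$$\sum_ie_i(y)Te_i(y)\le\frac{\lambda^{-1}h(Dy)-h(y)}2=\frac{\lambda^{-1}-1}{2}\,\varepsilon+o(1)\zeta(y).$$

Since $\int_B\zeta\,d\sigma\le\beta(B)\le C$, it follows that

$$E\le\tfrac12(\lambda^{-1}-1)\,\varepsilon\sigma(B)+o(1).\tag{13}$$

*The terms with $t_\alpha\ge\frac12$.* The terms of $Tp$ with $t_\alpha=\frac12$ vanish identically. Let $T_+p$ be the sum of those with $t_\alpha>\frac12$. By (12) with $R=n^{-S}$, for $y\in B$,

$$|T_+p(y)|\le C\|p\|\sqrt{\zeta(y)}\sum_{t_\alpha>1/2}(Cn^Sr_n)^{t_\alpha-1/2}=o(1)\,\|p\|\sqrt{\zeta(y)} .$$

The series tends to zero because its exponents have a positive minimum and their counting function grows polynomially. Hence $\sum_i(T_+e_i)^2\le o(1)h$ on $B$. By the Cauchy–Schwarz inequality and (9), these terms contribute $o(1)\beta(B)=o(1)$ to $E$.

*The terms with $t_\alpha<\frac12$.* There are finitely many of these. Fix one, and write $t=t_\alpha$. The polynomial $k_\alpha=\sum_i(e_i)_\alpha e_i$ satisfies $\int k_\alpha p\,d\sigma=p_\alpha$ for all $p\in V$. By (12) with $R=\varepsilon$, we have $\|k_\alpha\|\le C\varepsilon^{1/2-t}$. The contribution of $\alpha$ to $E$ is

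$$(\lambda^{t-1/2}-1)\int_Bk_\alpha\,y^\alpha\,d\sigma.\tag{14}$$

For large $n$ the polynomial $P=y^\alpha N$ belongs to $V$, and $\int k_\alpha P\,d\sigma=P_\alpha=1$. We estimate $\|P-1_By^\alpha\|^2$ on three sets.

- On $B$ we have $y^{2\alpha}/h\le Ch^{2t-1}\le C\varepsilon^{2t-1}$, and $N\to1$ uniformly. The contribution is $o(\varepsilon^{2t-1})$.
- On $\Gamma\setminus B$ we have $y^{2\alpha}/h\le Cr_n^{2t-1}$. By (11), the contribution is at most $Cr_n^{2t-1}=o(\varepsilon^{2t-1})$.
- On $X\setminus\Gamma$ we have $P^2\le Cn^{-2d}$, while $\sigma(X)=u\le Cn^d$. The contribution is $o(1)$.

Therefore $\|k_\alpha\|\,\|P-1_By^\alpha\|\to0$, and the integral in (14) tends to $1$.

Let $w$ be any limit point of $\varepsilon\sigma(B)$. Comparison with (13) gives

$$\sum_{t_\alpha<1/2}(\lambda^{t_\alpha-1/2}-1)\le\tfrac12(\lambda^{-1}-1)\,w\qquad\text{for }\tfrac12\le\lambda\le2 .$$

Both sides vanish at $\lambda=1$, so their derivatives agree there. Thus $w=\sum_{t_\alpha<1/2}(1-2t_\alpha)=\kappa_j$. ∎

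*Proof of Theorem 3.* First take any fixed positive budget less than $\int\zeta\,d\mu$. Then $u>0$ for large $n$, since otherwise (7) would give $\xi^*\to\mu$ along a subsequence, violating the constraint. Lemma 2 and (7) yield $\mu\{|y|<r\}\le Cr^d$ at each $a_j$. By (8), $\zeta\ge|y|^{S_j}/C$ on $\Gamma$. Since $S_j<d$, the function $1/\zeta$ is $\mu$-integrable, so $c_*>0$.

Now let $c<c_*$. By Theorem 2, $u\sim m/c$, which is of exact order $n^d$. At $a_j$, take $r_n=n^{-(d+S_j)/2}$, and let $B_j$ be the set of Lemma 3. We have $\xi^*=\beta/(uh)$. Apply Lemma 2 on $\{|y|\le1/n\}$ and on the dyadic shells around it. For fixed $\eta\le\rho$ this gives

$$\xi^*\big(\{|y|\le\eta\}\setminus B_j\big)\le\frac C{n^d}\Big[\frac1{r_n}+\sum_{1\le2^i\le2n\eta}\Big(\frac n{2^i}\Big)^{S_j}2^{id}\Big]\le o(1)+C\eta^{d-S_j}.\tag{15}$$

Letting $\eta\to0$ and using Theorem 2, we obtain

$$\sum_j\xi^*(B_j)\to1-c/c_*>0.\tag{16}$$

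On the other hand, Lemma 2 gives

$$v\,\xi^*(B_j)=\varepsilon\sigma(B_j)\le\beta(B_j)\le C.\tag{17}$$

By (16) and (17), $v$ is bounded. Hence $\varepsilon=v/u=O(n^{-d})=o(r_n)$, and Lemma 3 gives $v\,\xi^*(B_j)\to\kappa_j$.

Summing over $j$ and using (16), we find $v\to\kappa/(1-c/c_*)$. Consequently $\xi^*(B_j)\to(1-c/c_*)\kappa_j/\kappa$. Together with (15) and Theorem 2, this proves Part I.

Since the budgets $c_n\to c$ were arbitrary, the convergence of $v$ is uniform on compact subsets of $(0,c_*)$. Almost everywhere, $F'(c)=u=(m-v)/c$. Integration from $c'$ to $c''$ proves Part II. ∎

The bound on the flatness cannot be raised above $d$.

**THEOREM 4.** *Let conditions (c) and (d) hold, let $0<c<c_*$, and suppose that $S_1>d$. Then $v\to\infty$, and no weak limit of $\xi^*$ has an atom at a point $a_j$ with $S_j<d$.*

*Proof.* Work at $a_1$, with the wedge removed, and number the coordinates so that $s_1>d$. Fix an integer $L$, and put $x_i=(i/n,0,\dots,0)$ for $i=1,\dots,L$. By (2) and (8),
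$$K(x_i)\le v+Cn^d(L/n)^{s_1}=v+o(1).$$

For large $n$, the polynomials

$$P_i(y)=\phi\Big(\frac{y_1-i/n}{2A}\Big)^2+\phi\Big(\frac{y_1+i/n}{2A}\Big)^2$$

belong to $V$ and satisfy $P_i(x_i)\ge1$. The decay of $\phi$ gives $\sum_iP_i^2\le C$ on $X$, with $C$ independent of $L$. Summing the inequalities $1\le K(x_i)\int P_i^2\,d\xi^*$, we get $L\le C(v+o(1))$. Since $L$ is arbitrary, $v\to\infty$.

At a point with $S_j<d$, the estimates (15) and (17) remain valid. They give $\xi^*(B_j)\to0$ and exclude an atom at $a_j$. ∎

*Remark.* For high degree we have not determined the division when the largest flatness equals $d$, or among several points of flatness greater than $d$. Nor have we treated sets $Z$ of positive dimension in that limit.

*Example 2.* Let $X=[-1,1]^d$, and let
$$\zeta(x)=b(x)\sum_i(1-x_i^2),$$
where $b$ is any positive continuous function. The cheapest points are the $2^d$ vertices, each with $S_j=2$ and $\kappa_j=1$. For $d\ge3$ and $c<c_*$, Theorem 3 shows that the atomic part of the limit design is the *equally replicated two-level factorial*, with total weight $1-c/c_*$. This holds however unsymmetric $b$ may be.

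On the cube, $\mu$ is the product of arcsine laws (Bedford and Taylor 1986). For $b=1$, the substitution $x_i=\cos(\theta_i/2)$ gives

$$c_*=\frac d{2W_d},\qquad W_d=\frac1{(2\pi)^d}\int_{[0,2\pi]^d}\frac{d\theta}{1-d^{-1}\sum_i\cos\theta_i}.$$

The number $W_d$ is the expected number of visits to the origin by a simple random walk on the $d$-dimensional lattice. Thus the factorial part appears at some positive budget exactly when this walk is transient. For $d=3$ we have $c_*\approx0.989$, while the mean cost of the unconstrained design tends to $1.5$.

*Example 3.* On the same cube, with $d\ge3$, take an analytic cost with exactly two zeros, both interior. Let their principal parts be

$$y_1^4+y_2^2+\dots+y_d^2\qquad\text{and}\qquad y_1^2+\dots+y_d^2 .$$

Then $\kappa_1=\frac32$, $\kappa_2=1$, and $c_*>0$.

For a sufficiently large fixed degree and $c\to0$, Theorem 1 gives the shares $\frac35$ and $\frac25$ in every such dimension. For fixed $c<c_*$ and $n\to\infty$, Theorem 3 gives the same shares of the weight $1-c/c_*$ when $d\ge5$. When $d=3$, Theorems 2 and 4 show that the first point takes all of this weight. In three variables, therefore, the two limits do not commute.
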